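\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\nlog}{nlog}
\DeclareMathOperator{\ad}{ad}
\newcommand{\T}{\mathrm{T}}
\newcommand{\im}{\imath}
\newcommand{\Dexp}{\mathrm{D}\exp}
\newcommand{\skewm}{\mathbf{Skew}}
\newcommand{\so}{\mathcal{SO}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\locus}{\mathfrak{S}}
\newcommand{\reg}{\mathcal{S}}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\calm}{\mathcal{M}}
\newcommand{\calu}{\mathcal{U}}

\title{The Exponential of Skew-Symmetric Matrices:\\ Conjugate Locus and Nearby Logarithm from a Commutator Identity}
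\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deng, Absil, Gallivan and Huang determined the set $\locus$ where the exponential of real skew-symmetric $n\times n$ matrices has a singular derivative. Around every matrix outside $\locus$, they constructed a smooth inverse, the nearby logarithm. We give a short, self-contained proof of both results. It rests on one commutator identity, obtained by differentiating the invariance of the exponential under conjugation. Applied to rank-one matrices, the identity diagonalizes the derivative. Applied to a second logarithm, it gives injectivity by a classical argument. No general formula for the derivative, root system or case analysis of Schur vectors is needed. The proof shows that the exponential is a diffeomorphism on any open spectral-norm ball of radius $\pi$ with $\locus$ removed, and it leads to a closed formula for the inverse. For $n\geq4$, this domain contains the largest concentric open ball that avoids $\locus$; for $n=2,3$ that inclusion can fail.
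\end{abstract}

\section{Introduction}\label{sec:intro}

Computations with rotations, and with geodesics of Stiefel and Grassmann manifolds~\cite{EAS}, often require inverting the map
\[
\exp:\skewm_n\to\so_n,\quad\text{where}\quad
\left\{\begin{aligned}
\skewm_n&:=\{A\in\mathbb{R}^{n\times n}:A^{\T}=-A\},\\
\so_n&:=\{Q\in\mathbb{R}^{n\times n}:Q^{\T}Q=I,\ \det Q=1\}.
\end{aligned}\right.
\]
The principal logarithm does this only on the ball $\|A\|_2<\pi$. To go further, one must know where the derivative $\Dexp(A)$ is invertible, and on how large a neighborhood of such a point $\exp$ is injective.

Deng, Absil, Gallivan and Huang~\cite{DAGH} answered both questions. Their Theorem~3.8 describes the singular set $\locus$ in terms of the rotation angles of $A$. Their Theorem~4.11 states that, for $A\notin\locus$, the exponential is a diffeomorphism on the set of matrices that lie at distance less than $\pi$ from $A$ and in the same connected component of $\skewm_n\setminus\locus$. This paper derives both theorems from the identity
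\[
\Dexp(A)[AX-XA]=e^AX-Xe^A .
\]

\subsection{Related Work}

The proof in~\cite{DAGH} starts from the Daleckii--Krein formula and converts it into real $4\times4$ and $2\times2$ systems, which are inverted symbolically. This also produces the fast algorithms of that paper. Injectivity is then obtained by aligning the Schur vectors of two logarithms. That step uses the invariance groups of Mataigne and Gallivan~\cite{MG} and treats the eigenvalues $\pm1$ separately. The skew-symmetric logarithms of a given rotation were described earlier by Dolcetti and Pertici~\cite{DP}.

The shortest earlier route known to us is to assemble three facts from Lie theory:
\begin{enumerate}
\item[(a)] the general formula $\Dexp(A)=e^A\int_0^1e^{-t\ad A}\,dt$, see~\cite[Sec.~1.2]{Rossmann};
\item[(b)] the spectrum of $\ad A$ on $\skewm_n$, given by the roots of the orthogonal Lie algebra, or by its identification with an exterior square;
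\item[(c)] the lemma that $e^A=e^B$ forces $AB=BA$ and $e^{A-B}=I$ when $\exp$ is regular at $A$.
\end{enumerate}
For (c), see Neeb~\cite[Sec.~II.5]{Neeb} or Gl\"ockner and Neeb~\cite[Prop.~5.6.25]{GN}. It belongs to the study of injectivity domains by Lazard and Tits~\cite{LT}, and has a Banach algebra counterpart due to Hille~\cite{Hille}.

The commutator identity is also classical; see Bhatia and Sinha~\cite{BS} for general matrix functions. Bathory et al.~\cite[Lemma~10]{BBMP} use a commutator calculus to rederive the formula in (a).

\subsection{Contributions}

\begin{enumerate}
\item The two theorems of~\cite{DAGH} are proved from the chain rule, the normal form of a skew-symmetric matrix and the inverse function theorem. Compared with the Lie-theoretic route, the saving is that (a) is neither quoted nor proved, and (b) is not a separate step. The identity that underlies (c) does their work as well, in one rank-one calculation. The argument for (c) itself, Proposition~\ref{prop:separation} below, is the classical one and is not claimed as new.
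\item The diffeomorphism is obtained for every $n\geq2$ and every center $A\in\skewm_n$, without restriction to one component. The supplementary assertion of~\cite[Theorem~4.11]{DAGH}, that the domain contains the ball of radius $\dist(A,\locus)$ around $A\notin\locus$, is proved for $n\geq4$. It fails at $A=0$ for $n=2,3$, where the radius must be capped at $\pi$.
\item As a by-product, the nearby logarithm and its domain are expressed through one principal logarithm. We have not seen this formula elsewhere.
\end{enumerate}
The algorithms of~\cite{DAGH} and its exact expression for $\dist(A,\locus)$ are not needed and are not revisited.

\subsection{Organization}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:diff} proves the identity and the invertibility criterion. Section~\ref{sec:nlog} treats the nearby logarithm, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries and Notation}\label{sec:prelim}

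Throughout, $n\geq2$, $m=\lfloor n/2\rfloor$ and $[A,X]=AX-XA$. Distances are measured in the spectral norm, and $\ball_r(A)=\{X\in\skewm_n:\|X-A\|_2<r\}$. The superscript $\T$ denotes transposition without complex conjugation.

\subsection{Angles and Eigenvalues}

Every $A\in\skewm_n$ can be written as
\begin{equation}\label{eq:schur}
A=R\diag(\theta_1J,\dots,\theta_mJ)R^{\T},\qquad J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},
\end{equation}
with $R$ orthogonal and a $1\times1$ zero block appended when $n$ is odd~\cite[Cor.~2.5.11]{HJ}. The real numbers $\theta_j$ are the \emph{angles} of $A$. Thus $A$ is diagonalizable over $\mathbb{C}$. Its eigenvalues $\lambda_1,\dots,\lambda_n$ are $\pm\im\theta_1,\dots,\pm\im\theta_m$, together with $0$ when $n$ is odd, and $\|A\|_2=\max_p|\lambda_p|$.

\subsection{The Derivative and the Tangent Conjugate Locus}

The exponential is an entire function on $\mathbb{C}^{n\times n}$, so
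\[
\LL_A(X):=e^{-A}\,\Dexp(A)[X],\qquad A,X\in\mathbb{C}^{n\times n},
\]
is complex-linear in $X$ and continuous in $A$. Let $A\in\skewm_n$ and $Q=e^A$. Since $T_Q\so_n=Q\,\skewm_n$, the operator $\LL_A$ maps $\skewm_n$ to itself. It is invertible on $\skewm_n$ exactly when $\Dexp(A):\skewm_n\to T_Q\so_n$ is invertible.

\begin{definition}
The \emph{tangent conjugate locus} is $\locus:=\{A\in\skewm_n:\det(\LL_A|_{\skewm_n})=0\}$. Its complement in $\skewm_n$ is denoted by $\reg$, and the connected components of $\reg$ by $\reg_e$.
\end{definition}

As the zero set of a continuous function, $\locus$ is closed. Hence $\reg$ and all its components are open.

\section{Differentiation of the Exponential and its Invertibility}\label{sec:diff}

This section evaluates $\LL_A$ on commutators and on matrices that commute with $A$. These values determine its spectrum.

\subsection{The Commutator Identity}

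\begin{lemma}\label{lem:identity}
For $A,X\in\mathbb{C}^{n\times n}$ and $Q=e^A$,
\begin{equation}\label{eq:identity}
\LL_A([A,X])=X-Q^{-1}XQ.
\end{equation}
If $[A,X]=0$, then $\LL_A(X)=X$.
\end{lemma}
\begin{proof}
Differentiating $\exp(e^{-tX}Ae^{tX})=e^{-tX}Qe^{tX}$ at $t=0$ gives $\Dexp(A)[AX-XA]=QX-XQ$, which is~\eqref{eq:identity}. If $[A,X]=0$, differentiate $e^{A+tX}=Qe^{tX}$ instead.
\end{proof}

\subsection{Characterization of the Invertibility}

Let $\varphi(z)=(1-e^{-z})/z$, with $\varphi(0)=1$. The zeros of $\varphi$ are the nonzero integer multiples of $2\pi\im$.

\begin{theorem}\label{thm:invertibility}
For $A\in\skewm_n$, the eigenvalues of $\LL_A|_{\skewm_n}$ are $\varphi(\lambda_p+\lambda_q)$, $1\leq p<q\leq n$. Consequently, $\Dexp(A):\skewm_n\to T_{e^A}\so_n$ is invertible if and only if
\begin{equation}\label{eq:condition}
\left\{\begin{aligned}
\theta_i\pm\theta_j&\notin2\pi\mathbb{Z}\setminus\{0\}&&\text{for all }i\neq j,\\
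\theta_j&\notin2\pi\mathbb{Z}\setminus\{0\}&&\text{for all }j,\text{ when }n\text{ is odd}.
\end{aligned}\right.
\end{equation}
\end{theorem}
\begin{proof}
Choose a basis $v_1,\dots,v_n$ of $\mathbb{C}^n$ with $Av_p=\lambda_pv_p$. Put $Q=e^A$, $X=v_pv_q^{\T}$ and $z=\lambda_p+\lambda_q$. Then $AX=\lambda_pX$, and $XA=-\lambda_qX$ because $A^{\T}=-A$. Therefore
\[
[A,X]=zX,\qquad Q^{-1}XQ=e^{-z}X .
\]
Lemma~\ref{lem:identity} gives $\LL_A(X)=\varphi(z)X$, by its first statement if $z\neq0$ and by its second if $z=0$.

Since $z$ is symmetric in $p$ and $q$, the same equation holds for $v_pv_q^{\T}-v_qv_p^{\T}$. For $p<q$, these matrices are the images of the standard basis of skew-symmetric matrices under $W\mapsto VWV^{\T}$, where $V=[v_1\ \cdots\ v_n]$. They thus form a basis of the complexification of $\skewm_n$, and the first claim follows.

The sums $\lambda_p+\lambda_q$ with $p<q$ are $0$, the numbers $\im(\pm\theta_i\pm\theta_j)$ with $i\neq j$, and, for odd $n$, the numbers $\pm\im\theta_j$. Condition~\eqref{eq:condition} says that none of them is a zero of $\varphi$.
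\end{proof}

The proof also explains why~\eqref{eq:condition} is weaker than the criterion for the exponential on all matrices. The additional eigenvalues $\varphi(2\lambda_p)$ belong to the matrices $v_pv_p^{\T}$, which are symmetric.

\section{Nearby Matrix Logarithm}\label{sec:nlog}

This section applies~\eqref{eq:identity} to matrices that commute with $Q$, for which its right-hand side vanishes.

\subsection{Separation of Logarithms}

\begin{proposition}\label{prop:separation}
Let $X\in\reg$ and $Y\in\skewm_n$.
\begin{enumerate}
\item[(i)] If $Y$ commutes with $e^X$, then $Y$ commutes with $X$.
\item[(ii)] If $e^Y=e^X$ and $Y\neq X$, then $\|X-Y\|_2\geq2\pi$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) By~\eqref{eq:identity}, $\LL_X([X,Y])=0$. Since $[X,Y]\in\skewm_n$ and $X\in\reg$, it follows that $[X,Y]=0$.

(ii) The matrix $Y$ commutes with $e^Y=e^X$, hence with $X$, so $e^{X-Y}=I$. The eigenvalues of $X-Y$ therefore lie in $2\pi\im\mathbb{Z}$. They are not all zero, because $X-Y$ is a nonzero skew-symmetric matrix.
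\end{proof}

\subsection{The Smooth Inverse}

\begin{theorem}\label{thm:diffeo}
For every $A\in\skewm_n$, the exponential maps $\calu_A:=\ball_\pi(A)\setminus\locus$ diffeomorphically onto an open subset of $\so_n$. In particular, if $A\in\reg_e$ and $\calm_A:=\reg_e\cap\ball_\pi(A)$, then
\[
\exp:\calm_A\to\exp(\calm_A)
\]
is a diffeomorphism. Moreover, $\ball_r(A)\subset\calm_A$ for $r=\min\{\pi,\dist(A,\locus)\}$, and $r=\dist(A,\locus)$ when $n\geq4$.
\end{theorem}
\begin{proof}
Any two points of $\calu_A$ are less than $2\pi$ apart, so $\exp$ is injective on $\calu_A$ by Proposition~\ref{prop:separation}(ii). Its derivative is invertible at every point of this open set. By the inverse function theorem, it is a diffeomorphism onto an open set. The same then holds on the open subset $\calm_A$.

The ball $\ball_r(A)$ is connected, contains $A$ and avoids $\locus$. It therefore lies in $\reg_e$, and hence in $\calm_A$.

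Finally, let $n\geq4$, so that $A$ has at least two angles. Every real number is within $2\pi$ of $2\pi\mathbb{Z}\setminus\{0\}$, so $\theta_1+\theta_2+2\delta\in2\pi\mathbb{Z}\setminus\{0\}$ for some $|\delta|\leq\pi$. Adding $\delta$ to both $\theta_1$ and $\theta_2$ in~\eqref{eq:schur} moves $A$ by $|\delta|$, and the result lies in $\locus$ by Theorem~\ref{thm:invertibility}. Thus $\dist(A,\locus)\leq\pi$.
\end{proof}

\begin{definition}[\cite{DAGH}]
For $A\in\reg$, the \emph{nearby logarithm} $\nlog_A$ is the inverse of $\exp:\calm_A\to\exp(\calm_A)$.
\end{definition}

By Theorem~\ref{thm:invertibility}, $\calm_0=\ball_\pi(0)$, so $\nlog_0$ is the principal logarithm. The radius $\pi$ cannot be increased at $A=0$: the matrices $\diag(\pm\pi J,0,\dots,0)$ have norm $\pi$, are joined to $0$ by segments in $\reg$, and have the same exponential. The restriction $n\geq4$ is also necessary. Indeed, $\locus$ is empty for $n=2$, and $\dist(0,\locus)=2\pi$ for $n=3$.

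\subsection{A Closed Formula}

The proof of the two theorems is complete, but Proposition~\ref{prop:separation}(i) also makes the inverse explicit. Recall that if $W\in\so_n$ does not have the eigenvalue $-1$, its principal logarithm $\log W$ is skew-symmetric and is a polynomial in $W$. Also, $\log e^C=C$ for $C\in\ball_\pi(0)$; see~\cite[Ch.~1]{Higham}.

Given $A\in\skewm_n$ and $Q\in\so_n$, let $\Pi_1,\dots,\Pi_s$ be the orthogonal projectors onto the eigenspaces of $Q$ in $\mathbb{C}^n$, and set
\[
P:=\sum_{j=1}^s\Pi_jA\Pi_j .
\]
This matrix is skew-Hermitian and commutes with $Q$. It is real because complex conjugation permutes the $\Pi_j$. Hence $P\in\skewm_n$.

\begin{proposition}\label{prop:formula}
The matrix $Q$ belongs to $\exp(\calu_A)$ if and only if $-1$ is not an eigenvalue of $e^{-P}Q$ and
\begin{equation}\label{eq:formula}
P+\log\bigl(e^{-P}Q\bigr)
\end{equation}
belongs to $\calu_A$. In that case, \eqref{eq:formula} is the logarithm of $Q$ in $\calu_A$. In particular, for $A\in\reg$ and $Q\in\exp(\calm_A)$, it equals $\nlog_A(Q)$.
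\end{proposition}
\begin{proof}
Suppose that $Q=e^X$ with $X\in\calu_A$. By Proposition~\ref{prop:separation}(i), $P$ commutes with $X$, so $e^{-P}Q=e^{X-P}$. Since $X$ commutes with $Q$, it commutes with each $\Pi_j$, and
\[
X-P=\sum_{j=1}^s\Pi_j(X-A)\Pi_j .
\]
The right-hand side is block diagonal with respect to the eigenspaces of $Q$, and each block has norm at most $\|X-A\|_2<\pi$. Hence $-1$ is not an eigenvalue of $e^{X-P}$, and $\log(e^{-P}Q)=X-P$.

Conversely, suppose that~\eqref{eq:formula} is defined. Since $P$ commutes with $e^{-P}Q$, it commutes with $\log(e^{-P}Q)$. The exponential of~\eqref{eq:formula} is therefore $e^Pe^{-P}Q=Q$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The identity~\eqref{eq:identity} accounts for both the singular set of the skew-restricted exponential and the domain of its nearby inverse. On the matrices $v_pv_q^{\T}$ it gives the invertibility criterion of Theorem~\ref{thm:invertibility}. On matrices that commute with $e^A$ it gives the diffeomorphism of Theorem~\ref{thm:diffeo} and the formula of Proposition~\ref{prop:formula}. That formula is a statement in exact arithmetic; its numerical behavior when $Q$ has nearly repeated eigenvalues has not been studied here.

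\begin{thebibliography}{99}

\bibitem{BBMP} M.~Bathory, M.~Bul\'i\v{c}ek, J.~M\'alek and V.~Pr\r{u}\v{s}a. A new representation formula for the logarithmic corotational derivative -- a case study in application of commutator based functional calculus. arXiv:2504.15692, 2025.

\bibitem{BS} R.~Bhatia and K.~B. Sinha. Derivations, derivatives and chain rules. \emph{Linear Algebra Appl.}, 302--303:231--244, 1999.

\bibitem{DAGH} Z.~Deng, P.-A. Absil, K.~A. Gallivan and W.~Huang. The exponential of skew-symmetric matrices: a nearby inverse and efficient computation of derivatives. arXiv:2506.18302, 2025.

\bibitem{DP} A.~Dolcetti and D.~Pertici. Skew symmetric logarithms and geodesics on $O_n(\mathbb{R})$. arXiv:1611.00588, 2016.

\bibitem{EAS} A.~Edelman, T.~A. Arias and S.~T. Smith. The geometry of algorithms with orthogonality constraints. \emph{SIAM J. Matrix Anal. Appl.}, 20(2):303--353, 1998.

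\bibitem{GN} H.~Gl\"ockner and K.-H. Neeb. \emph{Infinite-Dimensional Lie Groups}. arXiv:2602.12362, 2026.

\bibitem{Higham} N.~J. Higham. \emph{Functions of Matrices: Theory and Computation}. SIAM, 2008.

\bibitem{Hille} E.~Hille. On roots and logarithms of elements of a complex Banach algebra. \emph{Math. Ann.}, 136:46--57, 1958.

\bibitem{HJ} R.~A. Horn and C.~R. Johnson. \emph{Matrix Analysis}, second edition. Cambridge University Press, 2012.

\bibitem{LT} M.~Lazard and J.~Tits. Domaines d'injectivit\'e de l'application exponentielle. \emph{Topology}, 4:315--322, 1965/66.

\bibitem{MG} S.~Mataigne and K.~A. Gallivan. The eigenvalue decomposition of normal matrices by the decomposition of the skew-symmetric part with applications to orthogonal matrices. \emph{Electron. J. Linear Algebra}, 42:349--386, 2026.

\bibitem{Neeb} K.-H. Neeb. Towards a Lie theory of locally convex groups. \emph{Jpn. J. Math.}, 1:291--468, 2006. arXiv:1501.06269.

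\bibitem{Rossmann} W.~Rossmann. \emph{Lie Groups: An Introduction Through Linear Groups}. Oxford University Press, 2006.

\end{thebibliography}

\end{document}
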